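# The Stability Ratio of Predictive Rate Allocation over Heterogeneous Wireless Interfaces

Claude

*Autonomous unpublished manuscript*

***Abstract*—Wireless schedulers commonly divide capacity by maximizing a concave utility. When capacities fluctuate and flows come and go, such a scheduler can be unstable at loads that the network could carry. ElAzzouni, Ekici and Shroff asked for the stability region of two predictive schedulers of this kind, Receding Horizon Control (RHC) and Average Fixed Horizon Control (AFHC). We study their question in single-hop networks with finitely many flow classes and divisible rates. We allow bounded time-varying and non-convex rate regions, interface costs, per-flow Markov fading, and stationary ergodic traffic with only finite first moments. For every increasing, differentiable, concave utility $U$, we determine the largest fraction of the capacity region that RHC stabilizes in all such networks. It equals $\inf_{L\ge1}\liminf_{r\downarrow0}U'(Lr)/U'(r)$ if $U'(0+)=\infty$, and zero otherwise. This holds for every prediction window and all discount factors below one. Thus α-fair utilities and utilities with bounded gradient guarantee no positive fraction, while an entropy-like utility guarantees the whole interior of the region. Any utility can be given this guarantee by changing it only at arbitrarily small rates. AFHC has the same ratio when all flows share one discount factor. With two discount factors and a nonzero window, its ratio is below one for every utility. For Markov inputs we also prove positive recurrence of RHC within its guaranteed region, and a heavy-traffic law for utilities of ratio one.**

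## I. Introduction

Mobile devices can send traffic over several radio interfaces that differ in price, speed and availability. ElAzzouni, Ekici and Shroff [1] proposed to share these interfaces by Discounted Rate Utility Maximization (DRUM) [2], in which each flow values an exponentially weighted average of its rates. They gave two predictive algorithms, RHC and AFHC, and bounded the competitive ratio of AFHC for a fixed set of backlogged flows. Real flows arrive, transfer a file and leave. The conclusion of [1] asks for the stability region of the two algorithms under such dynamics, and for the effect of weights and discount factors on response times. Behind the first question lies a more general one: **Which utilities can a scheduler maximize without giving up network capacity?**

Earlier work on flow-level stability takes two approaches. The first is to **analyze a given fair allocation**. On a fixed convex rate region with exponential file sizes, α-fair allocations [3] are stable throughout the interior of the capacity region [4, 5]. General sizes are treated in [6] for max-min fairness, under a $(2+\delta)$-th moment, and in [7] through a fluid model. Liu et al. [8] showed that the picture changes when the region is non-convex or time-varying. The stability region then depends on α, and a fairer allocation can have a smaller region. Utility-based schedulers recover maximal stability if channel fluctuations are assumed to average out at the flow time scale [9].

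The second approach is to **design a scheduler for stability**. MaxWeight [10] with per-flow backlogs can fail when flows come and go [11]. For one base station serving one flow per slot, maximally stable rules are known for bounded sizes [12] and geometric sizes [13]. Age-based rules are studied in [14]. MaxWeight with logarithmic weights is shown in [15] to be maximally stable for bounded sizes and for mixtures of geometric sizes. These rules do not maximize a utility of the flows' rates.

The predictive algorithms pose three difficulties. 1) They carry a state for every flow and re-plan continually, so their service rates are not a function of the flow counts. 2) They may idle an interface to save its cost. 3) They do not observe file sizes, and under heavy tails the number of flows says little about the remaining work. Our contributions, in the model of Section II, are as follows.

1) We define the stability ratio of an algorithm as the fraction of the capacity region that it stabilizes in every network, and we compute it exactly for RHC and every utility (Theorem 1). It equals one if and only if $U'(0+)=\infty$ and $U'(2r)/U'(r)\to1$ as $r\downarrow0$.

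2) We bound the stability ratio of AFHC, and show that with a nonzero window it equals one if and only if the utility has this property and all flows have the same discount factor (Theorem 2).

3) For Markov inputs we strengthen the stability of RHC to positive recurrence, still with only finite means. For utilities of ratio one, we find how weights, discount factors and the window divide the backlog near a smooth point of the capacity boundary (Theorem 3).

The closest work is [8]. It treats α-fair utilities of instantaneous rates, and the trade-off found there suggests looking near $\alpha=0$. We show that one fixed, strictly concave utility avoids the loss in all networks, and we identify all such utilities. To our knowledge this is new even without discounting or prediction. Two ideas come from the MaxWeight literature: slowly growing weights barely distinguish a flow count from a workload [15, 16], and they change slowly enough for faster processes to average out [17]. Here such weights emerge from the utility, and a summation by parts along sample paths replaces the usual Lyapunov function.

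## II. System Model

*A. Traffic Model:* Time is slotted and there are $K$ classes of flows. At the start of each slot a finite batch of flows arrives, each with a class and a positive size. The mean number of arrivals per slot is $\lambda<\infty$, and the mean class-$k$ work arriving per slot is $\rho_k<\infty$. A flow leaves at the end of the slot in which its cumulative allocation reaches its size. Any excess allocation is lost. The scheduler observes neither sizes nor future arrivals. Let $n_k[t]$ be the number of class-$k$ flows present in slot $t$, and let $N[t]=\sum_k n_k[t]$.

*B. Channel Model:* Each flow has a private channel state. It follows a finite, irreducible, aperiodic Markov chain whose law depends on the class. These chains are independent of each other and of all other inputs, and we let them continue after their flows leave. A *group* is a pair consisting of a class and a private state. There are $J$ groups.

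A common state $s[t]$ determines a compact region $\mathcal C[t]\subset\mathbb R_+^J$. The region contains $0$, is closed under decreasing coordinates, and has coordinate sums at most a constant $C$. It need not be convex. An allocation $x=(x_f)\ge0$ is feasible if its group totals lie in $\mathcal C[t]$. Its cost $P_t(x)$ is a lower semicontinuous function of these totals, determined by $s[t]$, with
$$0\le P_t(x)\le p\sum_f x_f$$
for a constant $p$. The arrival batches and $s[t]$ are jointly stationary and ergodic.

The two-interface system of [1] is the case of one private state per class, with
$$\sum_f x_f\le 1+c[t],\qquad P_t(x)=p_c\Big(\sum_f x_f-c[t]\Big)^+. \tag{1}$$
Here $c[t]\le c_{\max}$ is the free secondary capacity and $p_c$ is the cellular price. The general model also covers several users whose rates differ across interfaces.

*C. Flow Utility:* Class $k$ has a weight $v_k\in(0,1]$ and a discount factor $\beta_k$ from a finite set $\mathcal B\subset[0,1)$, whose largest element is $\beta_{\max}$. The bound $v_k\le1$ is only a scaling of the objective. As in [1, eq. (10)], the discounted rate of a class-$k$ flow obeys
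$$R_f[t]=\beta_kR_f[t-1]+(1-\beta_k)x_f[t]. \tag{2}$$
It starts from zero on arrival. The system starts with finitely many flows, and the discounted rates in each class initially sum to at most $C$. By (2), this bound then holds at all times.

A *utility* is a differentiable concave function $U$ on $(0,\infty)$ with $U'>0$. We set $U(0)=U(0+)\in[-\infty,\infty)$. All flows use the same $U$.

## III. Problem Formulation

For a sequence $y[t]$, write $\langle y\rangle=\limsup_{T\to\infty}\frac1T\sum_{t=1}^Ty[t]$.

**Definition 1.** *(Stability): The system is stable if for every $\epsilon>0$ there is an $M$ such that, from every initial state, $\langle \mathbf 1\{N[t]>M\}\rangle\le\epsilon$ almost surely.*

For $Y\in\mathcal C[t]$, let $Y_k$ be its total over the groups of class $k$. For $\theta\in\mathbb R_+^K$ define
$$h_t(\theta)=\max_{Y\in\mathcal C[t]}\sum_k\theta_kY_k,\qquad h(\theta)=\mathbb E\,h_t(\theta).$$
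The capacity region is
$$\Lambda=\{\rho\ge0:\ \theta\cdot\rho\le h(\theta)\text{ for all }\theta\ge0\}.$$
Let $\Lambda^\circ$ be the set on which the inequality is strict for all nonzero $\theta\ge0$.

No policy is stable outside $\Lambda$. A stable system holds at most $M$ flows infinitely often, and the largest size seen by time $t$ is $o(t)$. The unfinished work is therefore $o(t)$ along a subsequence. The $\theta$-weighted work done in slot $t$ is at most $h_t(\theta)$, so the ergodic theorem gives $\theta\cdot\rho\le h(\theta)$.

**Definition 2.** *(Stability Ratio): Fix $U$, $\mathcal B$ and the prediction window. The stability ratio $\Gamma(\mathrm{ALG})$ is the supremum of those $b\in(0,1]$ for which ALG is stable in every network of Section II with $\rho\in b\Lambda^\circ$. It is zero if there is no such $b$.*

## IV. Online Predictive Rate Allocation

In slot $t$ the scheduler knows the channel states up to $t+w$, where $w\ge0$ is the prediction window. A *plan* made in slot $t$ is a solution of
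$$\textbf{P}:\quad\max_{x[t],\dots,x[t+w]}\ \sum_{i=0}^{w}\Big(\sum_f v_{k(f)}U(R_f[t+i])-P_{t+i}(x[t+i])\Big),$$
subject to (2) and feasibility in each slot. The inner sum is over the flows present in slot $t$, which are treated as backlogged, and $k(f)$ is the class of $f$. This is problem P2 of [1]. We call $x[t+i]$ *step $i$* of the plan. Ties are broken by any fixed measurable rule. When $U(0)=-\infty$, our arguments use only networks in which **P** has a finite value.

*A. Receding Horizon Control (RHC):* RHC makes a plan in every slot and implements its step $0$. For $w=0$, $\mathcal B=\{0\}$ and no costs, it is ordinary utility maximization on the current rate region.

*B. Average Fixed Horizon Control (AFHC):* AFHC [18, 1] runs $w+1$ staggered controllers. Each makes a plan once every $w+1$ slots and keeps its own discounted rates. The allocation in slot $t$ is the average, over $i=0,\dots,w$, of step $i$ of the plan made in slot $t-i$. A plan gives nothing to later arrivals, and whatever it gives to departed flows is lost.

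A unit allocated to a class-$k$ flow raises its discounted rate $l$ slots later by $d_{k,l}=(1-\beta_k)\beta_k^l$. Define
$$\kappa_{k,i}=v_k\sum_{l=0}^{w-i}d_{k,l}=v_k(1-\beta_k^{w+1-i}),\qquad \kappa_k=\kappa_{k,0}. \tag{3}$$
Let $\kappa_{\min}=\min_k\kappa_k$, and let $d_*$ be the smallest positive $d_{k,l}$ with $l\le w$.

## V. Stability Ratio of RHC

**Theorem 1.** *For a utility $U$, let*
$$\gamma(U)=\begin{cases}\displaystyle\inf_{L\ge1}\ \liminf_{r\downarrow0}\frac{U'(Lr)}{U'(r)}&\text{if }U'(0+)=\infty,\\[2mm] 0&\text{otherwise.}\end{cases} \tag{4}$$
*For every $w\ge0$ and every $\mathcal B$, we have $\Gamma(\mathrm{RHC})=\gamma(U)$. More precisely:*

*(a) If $\gamma(U)>0$, then RHC is stable in every network with $\rho\in\gamma(U)\Lambda^\circ$.*

*(b) If $\gamma(U)<b\le1$ and $\beta\in\mathcal B$, there is a network with $\rho\in b\Lambda^\circ$ in which $N[t]\to\infty$ in probability under both RHC and AFHC. It has convex rate regions, no costs, equal weights and the single discount factor $\beta$.*

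We first record three consequences.

First, RHC is maximally stable in all networks exactly when $U'$ is unbounded and slowly varying at zero, that is, $U'(2r)/U'(r)\to1$. An example is
$$U(r)=(1+r)\log(1+r)-r\log r,\qquad U'(r)=\log(1+1/r), \tag{5}$$
which behaves like proportional fairness at high rates. Every α-fair utility has ratio zero. So does every utility that satisfies the bounded-gradient assumption of [1], including the shifted α-fair utilities suggested there. Each intermediate value $\gamma$ also occurs: let $U'$ grow by the factor $1/\gamma$ as $r$ falls from $2r_j$ to $r_j=2^{-j^2}$, and be constant elsewhere.

Second, only the behavior at zero matters. Given a utility $U_0$ and any $r_0>0$, keep $U=U_0$ on $[r_0,\infty)$ and set $U'(r)=U_0'(r_0)(1+\log(r_0/r))$ below $r_0$. Then $\gamma(U)=1$.

Third, neither a longer window nor a longer memory improves the worst case. The network in (b) depends on $w$ and $\beta$, so there is no conflict with the time-scale-separated result of [9].

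The proof uses five lemmas. The idea is that for slowly varying $U'$, spreading a rate $X$ over $n$ flows is worth about $X\,U'(1/n)$. This is linear in $X$, so a congested RHC behaves like MaxWeight. Lemma 1 builds regular weights for any $U$ with $\gamma(U)>0$, in the manner of Potter's bounds [19].

**Lemma 1.** *Let $0<b<\gamma(U)$ and $0<\eta\le1/2$. There is an unbounded nondecreasing $g:[0,\infty)\to(0,\infty)$, constant on $[0,1]$, such that for all $u>0$ and $L\ge1$,*
$$g(Lu)\le L^\eta g(u),\qquad b\,g(u)-g(0)\le U'(1/u)\le g(u). \tag{6}$$
*Moreover $U(0)$ is finite. With the normalization $U(0)=0$,*
$$U(r)\le g(n)\,(r+2\eta/n)\qquad\text{for } r\ge0,\ n\ge1. \tag{7}$$

*Proof.* Let $G(u)=U'(1/u)$, which is nondecreasing and unbounded, and let $L_0=b^{-1/\eta}>1$. By (4), there is a $u_0\ge1$ with $G(L_0u)\le G(u)/b$ for all $u\ge u_0$. Define
$$g(u)=\sup_{L\ge1}L^{-\eta}\,G\big(L\max\{u,u_0\}\big).$$
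If $u\ge u_0$ and $L_0^m\le L<L_0^{m+1}$, then $L^{-\eta}G(Lu)\le b^m\,b^{-m-1}G(u)$. Hence $G\le g\le G/b$ on $[u_0,\infty)$. On $[0,u_0]$, $g$ is constant and at least $G$. Monotonicity and the first inequality in (6) follow from the definition, so (6) holds.

For $y>0$, (6) gives $U'(y)\le g(n)\max\{1,(ny)^{-\eta}\}$. The integral of this bound over $(0,r]$ is at most $g(n)\big(r+\frac{\eta}{(1-\eta)n}\big)$, which proves the rest. □

The next lemma shows that a large class usually has many flows in every private state. Call slot $t$ *$(q,M)$-balanced* if the following holds for every class $k$ with $n_k[t]\ge M$, every private state of that class and every $i\in\{0,\dots,w\}$: at least $qn_k[t]$ of the class-$k$ flows present in slot $t$ are in that state at time $t+i$.

Let $Z[t]$ be the number of departures at the end of slot $t$ plus the number of arrivals in slot $t+1$. Each flow arrives and departs at most once, so $\langle Z\rangle\le2\lambda$ almost surely.

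**Lemma 2.** *There are $q>0$ and $D$, depending only on $w$ and the private chains, such that under RHC or AFHC, for every $M\ge1$, almost surely*
$$\big\langle\mathbf 1\{t\text{ is not }(q,M)\text{-balanced}\}\big\rangle\le (w+1)Je^{-q^2M}+\frac{4\lambda D}{qM}.$$

*Proof.* Choose $\tau\ge1$ and $q\le1/4$ so that every transition probability of every private chain over $\tau$ or more steps is at least $4q$. Let $D=\tau+w$. Let $\mathcal F_t$ be generated by all arrival batches, all common states, and the private states up to time $t$. The set of flows present in slot $t-D$ is $\mathcal F_{t-\tau}$-measurable.

Fix a group of class $k$ and an $i\le w$, and put $m=n_k[t-D]$. Let $E_t$ be the event that $m\ge M/2$ and fewer than $3qm$ of these $m$ flows are in the group at time $t+i$. Then $E_t\in\mathcal F_{t+w}$, and Hoeffding's inequality gives $\mathbb P(E_t\mid\mathcal F_{t-\tau})\le e^{-q^2M}$. The strong law for bounded martingale differences, applied on each residue class modulo $D$, gives $\langle\mathbf 1_{E_t}\rangle\le e^{-q^2M}$.

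The slots with $\sum_{u=t-D}^{t-1}Z[u]>qM/2$ have upper frequency at most $4\lambda D/(qM)$. Take any other slot in which none of the events $E_t$ occurs. If $n_k[t]\ge M$, then $m\ge n_k[t]/2$. Each group therefore contains, at each time $t+i$, at least $3qm-qM/2\ge qn_k[t]$ of the flows present in slot $t$. □

We fix this $q$ and say *$M$-balanced* from now on.

**Lemma 3.** *Let $0<b<\gamma(U)$ and $\epsilon>0$. For every sufficiently small $\eta$ and every $M\ge1$ there is an integer $N_0\ge1$ with the following property. Consider step $i$ of a plan made in an $M$-balanced slot $t$ with $N=N[t]\ge N_0$. Put $\vartheta_k=\kappa_{k,i}\,g(n_k[t])/g(N)$, with $g$ from Lemma 1. Let $\hat x_k$ be the sum of those class-$k$ allocations in this step that are at most $\epsilon$. Then*
$$\vartheta\cdot\hat x\ \ge\ b\,h_{t+i}(\vartheta)-\epsilon. \tag{8}$$

*Proof.* Write $x$ for step $i$ and hold the other steps fixed. Let $r_{f,l}$ be the planned value of $R_f[t+i+l]$ when $x$ is replaced by zero. Then $x$ maximizes $\Phi-P_{t+i}$, where
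$$\Phi(y)=\sum_fv_{k(f)}\sum_{l=0}^{w-i}\big[U(r_{f,l}+d_{k(f),l}\,y_f)-U(r_{f,l})\big]. \tag{9}$$
In particular, $\Phi(x)\ge\Phi(y)-pC$ for every feasible $y$.

By concavity, each bracket in $\Phi(x)$ is at most $U(d_{k(f),l}\,x_f)$. We apply (7) with $n=n_k$ to the flows with $x_f\le\epsilon$. There are at most $C/\epsilon$ other flows. Hence
$$\Phi(x)\le g(N)\big(\vartheta\cdot\hat x+2\eta K(w+1)\big)+\frac C\epsilon(w+1)U(C). \tag{10}$$

Next we build a good $y$. Call a class-$k$ flow *light* if $\sum_lr_{f,l}\le2(w+1)C/(qn_k)$. For each $l$, the values $r_{f,l}$ in a class sum to at most $C$, so at most $qn_k/2$ class-$k$ flows are not light. If $n_k\ge M$, every group of class $k$ thus has at least $qn_k/2$ light flows at time $t+i$.

Let $Y$ attain $h_{t+i}(\vartheta)$. For each class with $n_k\ge M$, split each of its group totals in $Y$ equally among the light flows of that group. Give nothing to the other classes. This allocation $y$ is feasible. For every flow it serves, the arguments of $U$ in (9) are at most $L/n_k$, where $L=\max\{1,2(w+2)C/q\}$. By concavity and (6),
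$$\Phi(y)\ge\sum_{k:\,n_k\ge M}\kappa_{k,i}Y_k\,U'(L/n_k)\ \ge\ bL^{-\eta}g(N)\,h_{t+i}(\vartheta)-Cg(M). \tag{11}$$

Take $\eta$ so small that $2\eta K(w+1)+(1-L^{-\eta})C\le\epsilon/2$. Combine (10) and (11), divide by $g(N)$, and use $h_{t+i}(\vartheta)\le C$. The remaining error is a constant divided by $g(N)$, which is at most $\epsilon/2$ for large $N$. □

The next lemma turns (8) into a statement about long-run averages.

**Lemma 4.** *Let $0<b<\gamma(U)$ and $\delta>0$. There are $\eta$ and $N_0$ such that, with*
$$\chi(N)=\min\{1,\eta\log^+(N/N_0)\},\qquad \theta_k[t]=\kappa_k\,\chi(N[t])\,\frac{g(n_k[t])}{g(N[t])},$$
*RHC satisfies, almost surely and from every initial state,*
$$\big\langle\, b\,h(\theta[t])-\theta[t]\cdot\rho\,\big\rangle\le\delta. \tag{12}$$
*If arrivals are thinned by independent coin flips, (12) holds with the same $g$, $\chi$ and $\rho$.*

*Proof.* We choose constants in the order $\epsilon,B,\ell,\eta,M,N_0$. Take $M$ so that the bound in Lemma 2 is at most $\epsilon$, and take $N_0$ from Lemma 3. Let $\hat x[t]$ refer to step $0$ of the plan made in slot $t$. Multiplying (8) by $\chi(N[t])$ and allowing for unbalanced slots gives
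$$\big\langle b\,h_t(\theta[t])-\theta[t]\cdot\hat x[t]\big\rangle\le\epsilon(1+C). \tag{13}$$

*Step 1: The weights move slowly.* By (6), $1-g(n)/g(n+1)\le\eta/n$ for $n\ge1$. Also $g(1)=g(0)$ and $\chi(N+1)-\chi(N)\le\eta/\max\{1,N\}$. Adding one flow of any class to a population $(n_1,\dots,n_K)$ therefore changes $\theta_k$ by at most $3\eta/\max\{1,n_k\}$.

Let $m_k[t]$ be the number of class-$k$ flows that survive slot $t$. Pass from slot $t$ to slot $t+1$ by removing the departures one at a time and then adding the arrivals. The class-$k$ count never falls below $m_k[t]$, so
$$|\theta_k[t+1]-\theta_k[t]|\le\frac{3\eta\,Z[t]}{\max\{1,m_k[t]\}}. \tag{14}$$

*Step 2: Weighted service is bounded by weighted arrivals.* Call a flow *ordinary* if it arrives in a batch of total work at most $B$. Initial flows are not ordinary. Since the load is finite, we can choose $B$ so that the other flows have total load at most $\epsilon$.

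For class $k$, let $\tilde a_k[t]$ and $\tilde x_k[t]$ be the ordinary work that arrives and is served in slot $t$. Let $W_k[t]$ be the ordinary work left after that slot. Then $W_k[0]=0$ and $W_k[t]\le Bm_k[t]$. Summation by parts and (14) give
$$\begin{aligned}\sum_{t\le T}\theta_k[t]\big(\tilde x_k[t]-\tilde a_k[t]\big)&=\sum_{t\le T}\theta_k[t]\big(W_k[t-1]-W_k[t]\big)\\&\le\sum_{t<T}W_k[t]\big(\theta_k[t+1]-\theta_k[t]\big)\le3\eta B\sum_{t<T}Z[t].\end{aligned} \tag{15}$$
An allocation counted in $\hat x$ serves ordinary work, serves other work, or is lost. The loss is at most $\epsilon$ per flow. Hence
$$\big\langle\theta[t]\cdot(\hat x[t]-\tilde a[t])\big\rangle\le6\eta BK\lambda+\epsilon(1+\lambda).$$
Put $\phi_t(\theta)=b\,h_t(\theta)-\theta\cdot\tilde a[t]$. Adding (13), we obtain
$$\langle\phi_t(\theta[t])\rangle\le6\eta BK\lambda+\epsilon(2+\lambda+C). \tag{16}$$

*Step 3: Averaging.* The functions $\phi_t$ form a stationary ergodic sequence. They vanish at $0$ and are $(B+C)$-Lipschitz in the maximum norm. Their mean $\phi$ satisfies $\phi(\theta)\ge b\,h(\theta)-\theta\cdot\rho$. Let
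$$\Delta_t=\sup_{\theta\in[0,1]^K}\Big|\frac1\ell\sum_{i=0}^{\ell-1}\phi_{t+i}(\theta)-\phi(\theta)\Big|.$$
By the ergodic theorem on a finite net of $[0,1]^K$, we can choose $\ell$ with $\mathbb E\Delta_t\le\epsilon$. Then $\langle\Delta_t\rangle\le\epsilon$. By (14),
$$\phi(\theta[t])\le\Delta_t+\frac1\ell\sum_{i=0}^{\ell-1}\phi_{t+i}(\theta[t+i])+3\eta(B+C)\sum_{i=0}^{\ell-1}Z[t+i].$$
Averaging and using (16), the left side of (12) is at most
$$\epsilon(3+\lambda+C)+6\eta\lambda\big(BK+(B+C)\ell\big).$$
Neither $B$ nor $\ell$ depends on $\eta$, so this can be made at most $\delta$.

Under thinning, define ordinary flows and $\tilde a$ from the unthinned stream. The equality in (15) becomes "$\le$", and all the other bounds remain valid with the same constants. □

The last lemma serves the converse. A utility may be inefficient only on sparse ranges of population sizes, and we show that this suffices for instability.

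Call $(s,t)$ an *$m$-crossing* if $N[s]\ge3m$, $N[t]<m$, and $m\le N[u]<3m$ for $s<u<t$. Let $X_{st}$ be the total allocation to present flows in slots $s,\dots,t-1$, and let $D_{st}$ be the number of departures in those slots.

**Lemma 5.** *Fix the channels and an algorithm, and start from the empty system. Suppose there are constants $\bar x,Q$ and arbitrarily large integers $m$ such that, whatever the arrivals, every $m$-crossing satisfies*
$$X_{st}\le Q+\bar x\,(t-s)+QD_{st}/m. \tag{17}$$
*Then for every $\bar\rho>\bar x$ there is an i.i.d. arrival process, with equal class loads summing to less than $\bar\rho$, under which $N[t]\to\infty$ in probability. This process depends only on $K$, $\bar x$ and $\bar\rho$.*

*Proof.* Choose $\mu\in(\bar x,\bar\rho)$ and $z>0$ with $(e^z-1)\bar x<\mu(1-e^{-z})$. In each slot let a Poisson($\mu$) number of flows arrive, together with an independent burst of $S$ flows, where $\mathbb P(S\ge n)=\sigma e^{-zn/16}$ for $n\ge1$. Take $\sigma\in(0,1)$ so small that $\mu+\mathbb ES<\bar\rho$. Classes are uniform, and sizes are exponential with mean one.

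Given the observed history, the flows present in a slot depart independently, with probabilities at most $x_f$. Let $A_{st}$ count the Poisson arrivals in slots $s+1,\dots,t$. Conditioning slot by slot gives, for fixed $s<t$ and $z'>0$,
$$\mathbb E\exp\Big(zD_{st}-(e^z-1)X_{st}-z'A_{st}+\mu(1-e^{-z'})(t-s)\Big)\le1.$$
Take $z'=z-(e^z-1)Q/m$. For large $m$ we have $z'>0$ and $(e^z-1)\bar x\le\mu(1-e^{-z'})$. On an $m$-crossing, $D_{st}-A_{st}\ge2m$. By (17), the exponent is then at least $2z'm-(e^z-1)Q$, which is at least $zm$ for large $m$. Thus a given pair $(s,t)$ is an $m$-crossing with probability at most $e^{-zm}$.

Let $T_m=\lceil e^{zm/4}\rceil$ and $t>T_m$. If $N[t]<m$, then either no burst of at least $3m$ flows occurred in the preceding $T_m$ slots, or $[t-T_m,t]$ contains an $m$-crossing. Therefore
$$\mathbb P(N[t]<m)\le\exp(-\sigma e^{zm/16})+(T_m+1)^2e^{-zm}.$$
The right side tends to zero along the given values of $m$. □

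*Proof of Theorem 1.* (a) By compactness and homogeneity, there are $b\in(0,\gamma(U))$ and $a>0$ with $b\,h(\theta)-\theta\cdot\rho\ge a\|\theta\|_\infty$ for all $\theta\ge0$. The largest class has at least $N/K$ flows, so (6) gives
$$\|\theta[t]\|_\infty\ge\chi(N[t])\,\kappa_{\min}/K. \tag{18}$$
By Lemma 4, $\langle\mathbf 1\{N[t]\ge N_0e^{1/\eta}\}\rangle\le\delta K/(a\kappa_{\min})$. Since $\delta$ is arbitrary, the system is stable.

(b) All weights are one, and the system starts empty.

Suppose first that $U'(0+)<\infty$. Let two classes time-share one link, at rates $1$ and $c$, where $0<c<U'(1)/U'(0+)$. Let one flow of each class arrive in every slot. Every plan includes a class-1 flow, and all discounted rates are at most one. Moving airtime from class 2 to class 1 therefore always improves a plan. So class 2 is never served, however small the sizes are.

Now suppose $U'(0+)=\infty$, and choose $c\in(\gamma(U),b)$. By (4), there are $L>1$ and $r_j\downarrow0$ with
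$$U'(Lr_j)<c\,U'(r_j). \tag{19}$$
Let $K$ classes time-share one link. In each slot one class is *favored* and has rate $1$, while the others have rate $c$. The favored class rotates cyclically from a uniformly random phase. Then $h(\theta)\ge\frac1K\sum_k\theta_k$, so equal class loads summing to less than $b$ lie in $b\Lambda^\circ$.

Put $m=\lceil(w+1)/r_j\rceil$ and consider a plan for at least $m$ flows. With a common discount factor, the discounted rates of all flows sum to at most one. Hence some flow $f'$ has all its planned discounted rates at most $r_j$. Suppose a flow $f$ receives at least $Lr_j/d_*$ in step $i$. Every discounted rate of $f$ that this step affects is then at least $Lr_j$. Moving airtime in step $i$ from $f$ to $f'$ loses utility at a rate of at most $\kappa_{1,i}U'(Lr_j)$ and gains it at a rate of at least $c\,\kappa_{1,i}U'(r_j)$. By (19), this contradicts optimality. So, for large $j$, every allocation in such a plan is at most $Q_0/m$, where $Q_0=2(w+1)L/d_*$. This constant depends on neither $j$ nor $K$.

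Consider an $m$-crossing $(s,t)$. Its first $w+1$ slots allocate at most $w+1$ in total. In its later slots, both algorithms give each flow at most $Q_0/m$, and give the unfavored flows at most $c$ together. A flow present for $l$ consecutive slots is favored in at most $l/K+1$ of them. Strictly between $s$ and $t$, fewer than $3m$ flows are present at any time, and at most $m+D_{st}$ distinct flows appear. Hence
$$X_{st}\le w+1+c(t-s)+\frac{Q_0}m\Big(\frac{3m(t-s)}K+m+D_{st}\Big).$$
This gives (17) with $\bar x=c+3Q_0/K$ and $Q=Q_0+w+1$. Choose $K$ so that $\bar x<b$, and apply Lemma 5 with $\bar\rho=b$. □

## VI. Stability Ratio of AFHC

By (3), a plan values a delay-tolerant flow less in its late steps than in its early ones. AFHC therefore averages schedules that were chosen with different relative weights. To measure the difference, put
$$\pi_i(\beta)=\frac{1-\beta^{w+1-i}}{1-\beta^{w+1}},\qquad \psi=\frac1{w+1}\sum_{i=0}^w\frac{\min_{\beta\in\mathcal B}\pi_i(\beta)}{\max_{\beta\in\mathcal B}\pi_i(\beta)}.$$
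Then $\psi=1$ if $|\mathcal B|=1$. In general $1-\beta_{\max}^{w+1-i}\le\pi_i(\beta)\le1$, so
$$\psi\ge1-\frac{\beta_{\max}}{(w+1)(1-\beta_{\max})}.$$

**Theorem 2.** *For every utility, $\psi\,\gamma(U)\le\Gamma(\mathrm{AFHC})\le\gamma(U)$. If $w\ge1$ and $|\mathcal B|\ge2$, then $\Gamma(\mathrm{AFHC})<1$.*

The lower bound has the same form as the competitive ratio in [1]. The last statement shows that the averaging behind that ratio can cost capacity.

*Proof.* The upper bound is Theorem 1(b).

For the lower bound, assume $\gamma(U)>0$. We show that Lemma 4 holds for AFHC with $\psi b$ in place of $b$ in (12). Let $\hat x^{(i)}[t]$ be the vector $\hat x$ of Lemma 3 for step $i$ of the plan made in slot $t-i$, and let $\hat x[t]$ be its average over $i$. We have $\kappa_{k,i}=\pi_i(\beta_k)\kappa_k$, and $h_t$ is monotone and homogeneous. If slot $t-i$ is balanced, (8) therefore gives
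$$\theta[t-i]\cdot\hat x^{(i)}[t]\ge\frac{\min_\beta\pi_i(\beta)}{\max_\beta\pi_i(\beta)}\,b\,h_t(\theta[t-i])-\frac\epsilon{1-\beta_{\max}}.$$
By (14), replacing $\theta[t-i]$ with $\theta[t]$ costs at most $6\eta C\sum_{u=t-w}^{t-1}Z[u]$. So (13) becomes
$$\big\langle\psi b\,h_t(\theta[t])-\theta[t]\cdot\hat x[t]\big\rangle\le\frac{\epsilon}{1-\beta_{\max}}+\epsilon C+12\eta Cw\lambda.$$
In Step 2, a flow can lose its allocation in its last slot and the next $w$ slots, so the loss counted in $\hat x$ is at most $(w+1)\epsilon$ per flow. The rest of Steps 1–3 is unchanged. The proof of Theorem 1(a) now gives stability on $\psi\gamma(U)\Lambda^\circ$.

For the last statement we may assume $\gamma(U)=1$. Take two classes of unit weight with $\beta_1>\beta_2$, and let
$$\omega=\frac{1+\beta_1+\dots+\beta_1^w}{1+\beta_2+\dots+\beta_2^w}>1,\qquad \omega^{-1/2}<c<1.$$
There are two free, constant, time-shared interfaces. Class $k$ has rate $1$ on interface $k$ and rate $c$ on the other. The total rate is at most $2$, with equality only at the class totals $(1,1)$. Every slot is balanced.

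In any plan, the ratios $\vartheta_1/\vartheta_2$ for steps $0$ and $w$ differ by the factor $\omega$. In one of these two steps, one weight is therefore at least $\sqrt\omega$ times the other. Say $\vartheta_1\ge\sqrt\omega\,\vartheta_2$; the other case is symmetric. By (6), $\vartheta_1\ge(1-\beta_{\max})/2$. Since $(1+c,0)$ is feasible,
$$h(\vartheta)-\vartheta\cdot(1,1)\ge(c-\omega^{-1/2})(1-\beta_{\max})/2>0.$$
Apply Lemma 3 with $b$ close to one and $\epsilon$ small. For $N\ge N_0$, the class totals in this step stay a fixed distance from $(1,1)$. By compactness, their sum is at most $2-\Delta$ for a fixed $\Delta>0$.

One plan is made per slot, and each enters the allocation with weight $1/(w+1)$. So (17) holds for all $m\ge N_0$, with $Q=2w$ and $\bar x=2-\Delta/(w+1)$. For any $\bar\rho\in(\bar x,2)$, Lemma 5 gives an unstable load in $(\bar\rho/2)\Lambda^\circ$. □

## VII. Positive Recurrence and Heavy Traffic

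Call a network *Markov* if the arrival batches are i.i.d. and empty with positive probability, and $s[t]$ is an independent finite irreducible Markov chain. Under RHC the system is then a Markov chain. Its state lists the present flows, with their classes, sizes, residual sizes and discounted rates, and the channel states over the window. Only finitely many states have $N=0$.

**Theorem 3.** *Consider RHC in a Markov network.*

*(a) If $\gamma(U)>0$ and $\rho\in\gamma(U)\Lambda^\circ$, the chain is positive Harris recurrent.*

*(b) Let $\gamma(U)=1$. Suppose $\rho\in\Lambda$ has positive entries and exactly one probability vector $\nu$ satisfies $\nu\cdot\rho=h(\nu)$. Keep each arrival independently with probability $\varrho<1$. As $\varrho\uparrow1$, the steady-state populations satisfy, in probability,*
$$N\to\infty,\qquad \frac{\kappa_k\,U'(1/\bar n_k)}{\sum_l\kappa_l\,U'(1/\bar n_l)}\to\nu_k, \tag{20}$$
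*where $\bar n_k=\max\{1,n_k\}$.*

The weight, the discount factor and the window enter (20) only through $\kappa_k=v_k(1-\beta_k^{w+1})$. Part (b) is analogous to state-space collapse for MaxWeight [20]; see also [21] for logarithmic weights.

A small population may still contain very large flows, so the theorem needs one more lemma. Write $\bar{\mathbb P}_T(\cdot)$ for the average over $t\le T$ of the probability of an event in slot $t$.

**Lemma 6.** *Consider RHC in a Markov network with $\gamma(U)>0$ and $h(\theta)>0$ for all nonzero $\theta\ge0$. For every integer $M\ge1$ and $\delta>0$ there is an $a>0$ such that, from any initial state and for all large $T$,*
$$\bar{\mathbb P}_T(N\le M)\ge\delta\quad\Longrightarrow\quad\bar{\mathbb P}_T(N=0)\ge a.$$
*The same $a$ works under every independent thinning.*

*Proof.* There is a $z_0>0$ such that each class has a *good* pair of common and private states, in which one of its flows can receive rate $z_0$. Let $v=\min_kv_k$. Since $U(0)=0$ and $U'(0+)=\infty$, we can choose $z\in(0,z_0]$ and then $\zeta>0$ with
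$$v\big[U((1-\beta_{\max})z)-U(2\zeta)\big]-pz>M(w+1)U(\zeta). \tag{21}$$
Choose $l\ge1$ with $C\beta_{\max}^l\le\zeta$.

Suppose that $N\le M$, that a flow $f$ is in its good pair, and that each of the previous $l$ slots allocated at most $\zeta$ in total. Then the discounted rate of $f$ is at most $2\zeta$. Giving $z$ to $f$ alone makes $\Phi-P_t$, with $\Phi$ from (9), at least the left side of (21). An allocation of total at most $\zeta$ makes it at most the right side. So RHC allocates more than $\zeta$ in this slot.

In a slot that allocates more than $\zeta$, either a flow departs or $\zeta$ units of work are done. Now take any state with $1\le N\le M$ and designate a present flow. Over a long enough fixed stretch, with probability bounded below, nothing arrives and the channel of this flow visits its good pair after the first $l$ slots. Such a stretch contains a departure or $\zeta$ units of work. Repeating this, for every $B$ we obtain $H(B)<\infty$ and $\sigma(B)>0$ with the following property. From any state with $N\le M$, with probability at least $\sigma(B)$, nothing further arrives during $H(B)$ slots, and in these slots the system either reaches $N=0$ or does $MB+1$ units of work.

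Since the load is finite, we can choose $0<B_0<\dots<B_{2M}$ so that flows of size above $B_{j+1}$ have load at most $\delta\sigma_j/(4H_j)$. Here $\sigma_j=\sigma(B_j)$ and $H_j=H(B_j)$. When $N\le M$, the original sizes of the present flows miss at least half of the $2M$ bands $(B_j,B_{j+1}]$. If $\bar{\mathbb P}_T(N\le M)\ge\delta$, there is therefore a $j$ with
$$\bar{\mathbb P}_T(N\le M\text{ and band }j\text{ is missed})\ge\delta/2.$$
In such a slot, the flows of size at most $B_{j+1}$ hold at most $MB_j$ work. So, with probability at least $\sigma_j$, within $H_j$ slots the system empties or does one unit of work on flows larger than $B_{j+1}$. The work done on those flows cannot exceed the work they bring. Summing over $t\le T$ gives
$$\frac{\delta\sigma_j}2\le H_j\Big(\bar{\mathbb P}_T(N=0)+\frac{\delta\sigma_j}{4H_j}\Big)+o(1).$$
Take $a=\min_j\delta\sigma_j/(5H_j)$. Thinning only lowers the loads and raises the probability of an empty batch. □

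*Proof of Theorem 3.* (a) By Theorem 1(a), Fatou's lemma and Lemma 6, there is an $a>0$ with $\liminf_T\bar{\mathbb P}_T(N=0)\ge a$ from every initial state. The empty states are thus reached with probability at least $a$ from everywhere, and hence almost surely. They are finite in number and communicate with each other. By the elementary renewal theorem, one of them has a finite mean return time.

(b) Since $\varrho\rho\in\Lambda^\circ$, part (a) gives a steady state, and long-run averages of bounded functions equal their steady-state expectations. Work is served at the rate at which it arrives, so
$$\mathbb E\big[h_t(\nu)\mathbf 1\{N[t]=0\}\big]\le h(\nu)-\varrho\,\nu\cdot\rho=(1-\varrho)h(\nu).$$
From an empty state, with probability bounded below, the system stays empty until a slot with $h_t(\nu)>0$ occurs, within a bounded time. Hence $\mathbb P(N=0)\to0$. By Lemma 6, $N\to\infty$ in probability.

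The function $F(\theta)=h(\theta)-\theta\cdot\rho$ is continuous, homogeneous and nonnegative on $\mathbb R_+^K$. It vanishes only on the ray through $\nu$. For $b\in(0,1)$ and $\delta>0$, Lemma 4 gives
$$\mathbb EF(\theta[t])\le\delta+(1-b)C,$$
with $g$ and $\chi$ independent of $\varrho$. As $\varrho\uparrow1$, we have $\chi(N)=1$ with probability tending to one. On this event, (18) gives $\|\theta\|_\infty\ge\kappa_{\min}/K$, and (6) gives
$$\big|\theta_k-\kappa_kU'(1/\bar n_k)/g(N)\big|\le1-b+g(0)/g(N).$$
Apply Markov's inequality to $F(\theta)$, let $\varrho\uparrow1$, and then let $\delta\downarrow0$ and $b\uparrow1$. This proves (20). □

## VIII. The Two-Interface System and Numerical Examples

Theorem 1 is a worst case over networks. In the system (1), all flows see the same channel, and more utilities are safe. Let $\bar c=\mathbb Ec[t]$.

**Proposition 1.** *In the system (1), both RHC and AFHC have the following properties.*

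*(a) If $U'(0+)=\infty$, they are stable whenever $\sum_k\rho_k<1+\bar c$.*

*(b) If they are stable, the classes with $\kappa_kU'(0+)<p_c$ have total load at most $\bar c$.*

*Proof.* (a) In a plan for $N$ flows, some flow has all its planned discounted rates at most $(w+1)KC/N$. For $N\ge N_0(\epsilon)$, its marginal utility in every step exceeds both $p_c$ and $U'(d_*\epsilon)$. The latter bounds the marginal utility of any flow that receives more than $\epsilon$. So every step uses the full capacity and gives no flow more than $\epsilon$.

This replaces (8) with an equality for the weights $(1,\dots,1)$. Run Steps 1–3 of Lemma 4 with $\theta_k[t]=\chi(N[t])$ for all $k$, making the changes of Section VI for AFHC. The result is $(1+\bar c-\sum_k\rho_k)\langle\chi(N[t])\rangle\le\delta$, which proves stability.

(b) Suppose a step serves such a class and uses the cellular link. Reducing that class's allocation would improve the plan. So these classes together receive at most $c[t]$ in slot $t$, and the argument of Section III applies. □

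We evaluate these results on parameters from the simulations of [1], with unit weights. The numbers come from the formulas above.

Take $U(r)=\log(1+r)$, $p_c=0.75$ and $\beta=0.9$. Then $\kappa=1-0.9^{w+1}<p_c$ for every $w\le12$. For these windows, the system is unstable once the load of this class exceeds $\bar c$, even if the cellular link is idle.

Now take the utility (5). In the system (1), $\nu$ is uniform, so (20) gives, in probability,
$$\frac{\log\bar n_k}{\log N}\to\frac{\kappa_{\min}}{\kappa_k}.$$
For discount factors $0$, $0.7$, $0.95$ and $w=3$, these exponents are about $0.185$, $0.244$ and $1$. Almost all waiting flows belong to the most delay-tolerant class. As $w$ grows, all three exponents tend to one, so a longer window weakens this form of service differentiation.

## IX. Conclusion

We determined, for every increasing differentiable concave utility, the fraction of the capacity region that RHC stabilizes in all networks of our model. The fraction depends only on the marginal utility near zero, and it equals one exactly when that marginal utility is unbounded and slowly varying. AFHC matches RHC when all flows have the same discount factor. With different discount factors and a nonzero window, it cannot reach ratio one.

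Two questions remain. 1) Our population thresholds are very large, and Theorem 3 describes populations only in probability. We have not bounded mean response times, and it is open how small they can be for a utility of ratio one. 2) We have not found the exact ratio of AFHC for several discount factors. Nor have we found the stability region of each individual network when the ratio is below one, beyond Proposition 1.
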